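\documentclass[12pt,reqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\seqnum}[1]{\href{https://oeis.org/#1}{\rm \underline{#1}}}
\def\Zee{\mathbb{Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Thue-Morse Sequence in Base $(-2)$ and\\
Short Proofs of Two Conjectures of Shevelev}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the bi-infinite word $\bf g$ that gives the parity of the digit
sum of each integer in base $(-2)$. Using the theorem-prover {\tt Walnut},
Shallit, Shan, and Yang showed that $\bf g$ is overlap-free, and proved two
conjectures of Shevelev on how long its right half can agree, or disagree,
with a shift of the Thue-Morse word. We give short, self-contained proofs of
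all three results, with no automata and no machine computation. Both
conjectures follow from one recurrence, which also gives the lengths of
agreement and disagreement at every shift.
\end{abstract}

\section{Introduction}

The Thue-Morse word ${\bf t} = (t(n))_{n \geq 0} = 01101001\cdots$ lists the
binary digit sums of the natural numbers, reduced modulo $2$.
Thue \cite{Thue:1912} proved that it contains no {\it overlap}, that is, no
factor $axaxa$ with $a$ a letter and $x$ a word, possibly empty.

Shevelev \cite{Shevelev:2017} replaced base $2$ by base $(-2)$ and obtained a
sequence $g(n)$. By a case analysis modulo $4$, he showed that
$(g(n))_{n \geq 0}$ is cube-free. He also compared this sequence with the
shifts of $\bf t$, and conjectured exact formulas for the record lengths of
agreement and disagreement, and for the shifts where they occur. These are
his problems (C) and (D).

Shallit, Shan, and Yang \cite[\S\S 7--8]{Shallit&Shan&Yang:2023} proved that
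the whole bi-infinite word ${\bf g} = (g(n))_{n \in \Zee}$ is overlap-free,
and settled both problems. To do so, they built automata for addition,
comparison, and conversion in a negative base, and incorporated them into
{\tt Walnut}. The program then decides overlap-freeness, and computes two
automata whose accepting paths describe the records. We know of no other
solution of (C) and (D).

In this paper we prove the same three results by hand. The only outside fact
we need is that representations in bases $2$ and $(-2)$ exist and are unique.
The main observation is that a disagreement of length $k \geq 1$ at shift $n$
becomes an agreement of length $4k-2$ at shift $4n+2$, that an agreement
becomes a disagreement in the same way, and that all other shifts give length
at most $3$. So if (C) and (D) are treated together, each list of records
generates the other. We do not consider the other applications of
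{\tt Walnut} in \cite{Shallit&Shan&Yang:2023}.

Section~\ref{two} gives three identities for $g$ and $t$. In
Section~\ref{three} we show that $\bf g$ has no overlaps, and in
Section~\ref{four} we solve (C) and (D). Section~\ref{five} contains two
supplements that are not needed for these proofs.

\section{Digit sums in base $(-2)$}
\label{two}

Each integer $n$ is a finite sum $\sum_{i \geq 0} a_i (-2)^i$ with digits
$a_i \in \{0,1\}$, in exactly one way apart from leading zeros; see
\cite[\S 3.7]{Allouche&Shallit:2003}. Let $g(n) \in \{0,1\}$ be the parity of
$\sum_i a_i$. For $n \geq 0$ these values form sequence \seqnum{A269027} of
the OEIS \cite{OEIS}. Table~\ref{tone} compares $g$ with $t$.

\begin{table}[htb]
\begin{center}
\begin{tabular}{c|cccccccc}
$n$ & 0 & 1 & 2 & 3 & 4 & 5 & 6 & 7 \\
\hline
$n$ in base $(-2)$ & 0 & 1 & 110 & 111 & 100 & 101 & 11010 & 11011 \\
$g(n)$ & 0 & 1 & 0 & 1 & 1 & 0 & 1 & 0 \\
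$t(n)$ & 0 & 1 & 1 & 0 & 1 & 0 & 0 & 1
\end{tabular}
\end{center}
\caption{The first values of $g$ and $t$.}
\label{tone}
\end{table}

We write $\oplus$ for addition modulo $2$. Appending a digit $r$ to the
base-$(-2)$ representation of $-n$ produces $2n+r$, so
\begin{equation}
g(2n+r) = g(-n) \oplus r \qquad (n \in \Zee,\ 0 \leq r \leq 1).
\label{g2}
\end{equation}
Appending $10$, $11$, $00$, $01$ to the representation of $n$ produces
$4n-2$, $4n-1$, $4n$, $4n+1$, respectively. The appended blocks have parities
$1,0,0,1$, so
\begin{equation}
g(4n-2+r) = g(n) \oplus t(r) \oplus 1 \qquad (n \in \Zee,\ 0 \leq r \leq 3).
\label{g4}
\end{equation}
Appending two digits in base $2$ gives
\begin{equation}
t(4n+r) = t(n) \oplus t(r) \qquad (n \geq 0,\ 0 \leq r \leq 3).
\label{t4}
\end{equation}

These identities are not new. For non-negative arguments, Eq.~\eqref{g4} is
equivalent to a recurrence stated by R.~Israel and proved by Shevelev
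\cite[Theorem 3]{Shevelev:2017}. A derivation by appending digits also
appears in \cite[\S 2.4]{Fried:2026}.

\section{Shevelev's sequence has no overlaps}
\label{three}

We argue by descent on the period, according to its parity. This is the
classical method for $\bf t$ (see \cite[\S 1.6]{Allouche&Shallit:2003}), and
Shevelev used a descent by a factor of $4$ for cubes. The point here is to
work on all of $\Zee$. The minus sign in Eq.~\eqref{g2} is then harmless, so
we can divide by $2$, and only two cases arise.

\begin{theorem}
The bi-infinite word $\bf g$ is overlap-free.
\label{overlap}
\end{theorem}

\begin{proof}
An overlap $axaxa$ starting at position $s \in \Zee$, with
$p = |ax| \geq 1$, amounts to the condition
\begin{equation}
g(i) = g(i+p) \qquad (s \leq i \leq s+p).
\label{ov}
\end{equation}
Suppose there is one, and take $p$ as small as possible.

Suppose $p$ is odd. For $s \leq i < s+p$, the blocks $g(i)\,g(i+1)$ and
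$g(i+p)\,g(i+p+1)$ are equal. One of them starts at an even position, so by
Eq.~\eqref{g2} its two letters differ. Hence $g$ changes value at each of the
$p$ steps from $s$ to $s+p$. As $p$ is odd, we get $g(s) \neq g(s+p)$,
contrary to Eq.~\eqref{ov}.

Suppose $p = 2q$. Writing $i = 2j+r$ with $r \in \{0,1\}$ and applying
Eq.~\eqref{g2} to both sides of Eq.~\eqref{ov}, we get
$$ g(-j) = g(-j-q) \qquad
(\lfloor s/2 \rfloor \leq j \leq \lfloor s/2 \rfloor + q). $$
Here $-j-q$ runs through $q+1$ consecutive integers. So this is a condition
of the form \eqref{ov} with $q$ in place of $p$, contrary to minimality.
\end{proof}

\section{Shevelev's two problems}
\label{four}

\subsection{The sequences $v(n)$ and $w(n)$}

For $n \geq 0$, compare $g(0)g(1)\cdots$ with $t(n)t(n+1)\cdots$ by forming
the word ${\bf d}_n = (d_n(i))_{i \geq 0}$, where
$$ d_n(i) = g(i) \oplus t(n+i). $$
Shevelev's length of agreement $v(n)$ is the number of leading $0$'s of
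${\bf d}_n$, and his length of disagreement $w(n)$ is the number of leading
$1$'s. The next lemma shows, by induction on $n$, that both are finite.

\begin{lemma}
Let $n \geq 0$.
\begin{itemize}
\item[(a)] If $n \not\equiv 2 \pmod 4$, then $v(n) \leq 3$ and
$w(n) \leq 3$.
\item[(b)] We have $v(4n+2) = \max(0,\, 4w(n)-2)$ and
$w(4n+2) = \max(0,\, 4v(n)-2)$.
\end{itemize}
\label{key}
\end{lemma}

\begin{proof}
(a) One of $n, n+1, n+2$ has the form $4j+1$, and $t(4j+1) = t(4j+2)$ by
Eq.~\eqref{t4}. So the block $t(n) \cdots t(n+3)$ has two equal adjacent
letters. It is therefore neither $g(0) \cdots g(3) = 0101$ nor the
complement $1010$.

(b) Let $i \geq 0$ and $0 \leq r \leq 3$, with $4i+r \geq 2$. By
Eqs.~\eqref{g4} and \eqref{t4},
$$ d_{4n+2}(4i+r-2) = g(4i-2+r) \oplus t(4(n+i)+r) = d_n(i) \oplus 1, $$
because the two terms $t(r)$ cancel. Thus ${\bf d}_{4n+2}$ is obtained by
complementing ${\bf d}_n$, writing each letter four times, and erasing the
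first two letters of the result. Now count the leading $0$'s and the
leading $1$'s.
\end{proof}

For example, ${\bf d}_0 = 001\cdots$ gives ${\bf d}_2 = 1111110000\cdots$, so
that $v(0) = 2$ and $w(2) = 6$.

\subsection{The records}

A {\it record\/} of $v$ is a pair $(j, v(j))$ such that $v(j) > v(i)$ for
$0 \leq i < j$; we call $v(j)$ its {\it value}. Records of $w$ are defined in
the same way. Following Shevelev, we list the records of $v$ in increasing
order as $(l(n), a(n))$, and those of $w$ as $(m(n), b(n))$, starting from
$n = 0$. See Table~\ref{ttwo}. The values $a(n)$ and $b(n)$ form sequences
\seqnum{A268866} and \seqnum{A269341}.

\begin{table}[htb]
\begin{center}
\begin{tabular}{c|cccccc}
$n$ & 0 & 1 & 2 & 3 & 4 & 5 \\
\hline
$(l(n),a(n))$ & $(0,2)$ & $(3,3)$ & $(10,22)$ & $(58,38)$ & $(170,342)$
 & $(938,598)$ \\
$(m(n),b(n))$ & $(0,0)$ & $(1,1)$ & $(2,6)$ & $(14,10)$ & $(42,86)$
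 & $(234,150)$
\end{tabular}
\end{center}
\caption{The first records of $v$ and $w$.}
\label{ttwo}
\end{table}

Define $F(x,y) = (4x+2,\, 4y-2)$. This map multiplies both $3x+2$ and $3y-2$
by $4$, so for $e \geq 0$ its iterates satisfy
\begin{align*}
P_e &:= F^e(0,2) =
 \left( \frac{2 \cdot 4^e - 2}{3},\ \frac{4^{e+1}+2}{3} \right), \\
Q_e &:= F^e(3,3) =
 \left( \frac{11 \cdot 4^e - 2}{3},\ \frac{7 \cdot 4^e+2}{3} \right).
\end{align*}

\begin{theorem}
Both $v$ and $w$ have infinitely many records, and they are as follows.
\begin{itemize}
\item[(C)] For $n \geq 0$, the pair $(l(n),a(n))$ is $P_n$ if $n$ is even,
and $Q_{n-1}$ if $n$ is odd.
\item[(D)] The first two records of $w$ are $(0,0)$ and $(1,1)$. For
$n \geq 2$, the pair $(m(n),b(n))$ is $P_{n-1}$ if $n$ is even, and
$Q_{n-2}$ if $n$ is odd.
\end{itemize}
\label{records}
\end{theorem}

\begin{proof}
By Lemma~\ref{key}, the map $F$ is a bijection
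$$ \{ (j,w(j)) \, : \, w(j) \geq 2 \} \longrightarrow
   \{ (j,v(j)) \, : \, v(j) \geq 4 \}. $$
To decide whether a pair in either set is a record, it suffices to compare it
with the earlier pairs in that set, since the omitted pairs have smaller
values. Now $F$ preserves strict order in each coordinate. Hence it maps the
records of $w$ of value at least $2$, in order, onto the records of $v$ of
value at least $4$. The same holds with $v$ and $w$ interchanged.

From Table~\ref{tone} and the example above, $v$ begins $2,0,0,3$ and $w$
begins $0,1,6$. So the records of value less than $4$ are $(0,2)$ and $(3,3)$
for $v$, and $(0,0)$ and $(1,1)$ for $w$. Only the last two have value less
than $2$. The ordered lists $V$ and $W$ of records of $v$ and $w$ therefore
satisfy
$$ W = (0,0),\ (1,1),\ F(V) \qquad \text{and} \qquad
   V = (0,2),\ (3,3),\ F^2(V), $$
where $F$ is applied term by term. The second equation gives
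$V = P_0, Q_0, P_2, Q_2, P_4, Q_4, \ldots$, and then the first gives
$W = (0,0), (1,1), P_1, Q_1, P_3, Q_3, \ldots$.
\end{proof}

\begin{remark}
The point $P_e = (x,y)$ has $x = \frac23 (4^e-1)$ and $y = 2x+2$, while
$Q_e = (x,y)$ has $x = \frac23 (4^e-1) + 3 \cdot 4^e$ and $y = (7x+12)/11$.
With these expressions, Theorem~\ref{records} becomes exactly the statement
of (C) and (D) in \cite[\S 10]{Shevelev:2017}. It also matches the formulas
in \cite[\S 8]{Shallit&Shan&Yang:2023}, apart from the entry $b(1) = 3$ in
the arXiv version, a misprint for the value $1$ given in the table there.
\end{remark}

\section{Final remarks}
\label{five}

Lemma~\ref{key} leads to a formula for every term of $v$ and $w$. Since
$d_n(0) = t(n)$, exactly one of $v(n)$ and $w(n)$ is nonzero: it is $v(n)$ if
$t(n) = 0$, and $w(n)$ if $t(n) = 1$. Call this nonzero number $u(n)$.

\begin{theorem}
Let $n \geq 0$, and write $3n+2 = 4^e (3s+2)$ with integers $e,s \geq 0$ and
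$e$ as large as possible. Then $u(n) = (c \cdot 4^e + 2)/3$, where
$$ c = \begin{cases}
4, & \text{if $s$ is even;} \\
1, & \text{if $s$ is odd and $t(s) = t(s+1)$;} \\
7, & \text{if $s$ is odd and $t(s) \neq t(s+1)$.}
\end{cases} $$
\end{theorem}

\begin{proof}
Lemma~\ref{key}(b) gives $u(4j+2) = 4u(j)-2$ for $j \geq 0$. Thus
$(n,u(n)) = F^e(s,u(s))$, and the formula holds with $c = 3u(s)-2$.

By the choice of $e$ we have $s \not\equiv 2 \pmod 4$, so $u(s) \leq 3$.
Since $g(0) \cdots g(3) = 0101$, it follows that $u(s)$ is the length of the
longest alternating block of $\bf t$ starting at $s$. If $s$ is even, then
$4 \mid s$ and $t(s) \neq t(s+1) = t(s+2)$, so $u(s) = 2$. If $s$ is odd,
then $t(s+1) \neq t(s+2)$, so $u(s) = 1$ when $t(s) = t(s+1)$, and $u(s) = 3$
otherwise.
\end{proof}

Finally, the resemblance between $\bf g$ and $\bf t$ has a simple
explanation. Put $x_e = \frac23 (4^e-1)$, so that $x_{e+1} = 4x_e+2$.
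Induction on $e$, using Eqs.~\eqref{g4} and \eqref{t4}, gives
$$ g(j - x_e) \equiv t(j) + e \pmod 2 \qquad (0 \leq j < 4^e). $$
This is the digit-sum form of Schroeppel's rule for converting to base
$(-2)$, namely, add the binary number $10 \cdots 1010$ and then take the
exclusive-or with it \cite[Item 128]{HAKMEM}. The arguments $j - x_e$ fill
the intervals $[-x_e, x_e/2]$, which increase to $\Zee$. Hence $\bf g$ and
$\bf t$ have the same finite factors, and Theorem~\ref{overlap}, which we
proved directly, is equivalent to Thue's theorem.

\begin{thebibliography}{9}

\bibitem{Allouche&Shallit:2003}
J.-P. Allouche and J.~Shallit.
\newblock {\em Automatic Sequences: Theory, Applications, Generalizations}.
\newblock Cambridge University Press, 2003.

\bibitem{HAKMEM}
M.~Beeler, R.~W. Gosper, and R.~Schroeppel.
\newblock {\em HAKMEM}.
\newblock MIT Artificial Intelligence Laboratory, Memo 239, 1972.

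\bibitem{Fried:2026}
S.~Fried.
\newblock Further proofs of conjectures from the {OEIS}.
\newblock Preprint, \url{https://arxiv.org/abs/2607.24832}, 2026.

\bibitem{Shallit&Shan&Yang:2023}
J.~Shallit, S.~L. Shan, and K.~H. Yang.
\newblock Automatic sequences in negative bases and proofs of some
  conjectures of {Shevelev}.
\newblock {\em RAIRO Theor. Inform. Appl.} {\bf 57} (2023), Article 4.
\newblock Section numbers refer to \url{https://arxiv.org/abs/2208.06025},
  2022.

\bibitem{Shevelev:2017}
V.~Shevelev.
\newblock Two analogs of {Thue-Morse} sequence.
\newblock Preprint, \url{https://arxiv.org/abs/1603.04434}, 2017.

\bibitem{OEIS}
N.~J.~A. Sloane et~al.
\newblock {\em The On-Line Encyclopedia of Integer Sequences}.
\newblock \url{https://oeis.org}.

\bibitem{Thue:1912}
A.~Thue.
\newblock {\"U}ber die gegenseitige {Lage} gleicher {Teile} gewisser
  {Zeichenreihen}.
\newblock {\em Norske Vid. Selsk. Skr. Mat. Nat. Kl.} {\bf 1} (1912), 1--67.

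\end{thebibliography}
\end{document}
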